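# HOW SPARSELY CAN A SCALAR DIFFUSION BE SAMPLED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long the interval $\Delta$ between $n$ equispaced observations of a scalar diffusion may be if its drift and diffusion functions, both unknown and locally smooth, are to be estimated at a point. Bandi and Phillips (2001) let $\Delta\to0$. We show that for suitable null recurrent processes $\Delta$ may *diverge at a polynomial rate*, and we locate the limit of this improvement. For every recurrent diffusion whose local time grows at least like a power of time, we prove a minimax lower bound with effective sample size $\ell(n\Delta)/(\Delta\,\ell(\Delta)^2)$, where $\ell$ is the order of the local time. Estimators built from level crossings attain the bound, up to logarithms, for null recurrent processes with matching power tails. With Brownian tails, the critical exponent in $\Delta=n^\gamma$ is $1/3$. Over all diffusions there is an exact frontier. If $\Delta=\sqrt n\,e^{w(\log n)}$ with $w\ge0$ nondecreasing, there is a diffusion near which consistent estimation is possible if and only if $\int_1^\infty w(z)\,z^{-1-\log2/\log3}\,dz<\infty$.

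KEYWORDS: Diffusion, Drift, Integral test, Local time, Minimax lower bound, Null recurrence, Sampling interval.

JEL CLASSIFICATION: C14, C22

## 1. INTRODUCTION

Continuous-time models are often fitted to series that are recorded far more slowly than they move. The drift $\mu$ and the diffusion function $\sigma^2$ describe what happens over an instant, while the data describe what happens over an interval $\Delta$. It is natural to ask how wide this gap can be before the two functions are lost.

Bandi and Phillips (2001, 2003), extending Florens-Zmirou (1993), estimate both functions without assuming stationarity. Their theory rests on recurrence, a long span ($T=n\Delta\to\infty$) and infill ($\Delta\to0$). Aït-Sahalia and Park (2016) refine it within the same design. Infill is known to be dispensable for stationary processes. Hansen, Scheinkman and Touzi (1998) identify both functions at fixed $\Delta$, and Gobet, Hoffmann and Reiß (2004) obtain the minimax rates for reflected diffusions. Later work treats random sampling times (Chorowski and Trabs (2016)), high and low frequencies together (Chorowski (2018)) and higher dimensions (Nickl (2024)). Under null recurrence, Brutsche, Hahn and Rohde (2026) estimate a threshold parameter with $\Delta$ fixed or shrinking. Diverging intervals have been studied for compound Poisson processes (Duval and Hoffmann (2011), Duval (2014)). We know of no corresponding nonparametric theory for diffusions.

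This paper studies the case $\Delta\to\infty$. An exponentially mixing process forgets its dynamics once $\Delta$ is large relative to $\log n$. A null recurrent process returns to a given level less often, but it can remember much longer where it has been. We determine the balance between these two effects in three steps.

First, we prove a lower bound for every recurrent diffusion whose local time grows at least polynomially. It involves the process only through the order of its local time at the two horizons $\Delta$ and $T$.

Second, we construct estimators from level crossings. They attain the bound up to logarithms when the process is null recurrent with matching power tails. For example, let the process coincide with Brownian motion outside a bounded set, and let $\Delta=n^\gamma$. Both functions can then be estimated at polynomial rates if $\gamma<1/3$, and neither can be estimated consistently if $\gamma>1/3$.

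Third, we optimize over the process. An integral test decides which intervals $\sqrt n\,e^{w(\log n)}$, with $w\ge0$ nondecreasing, permit consistent estimation near some diffusion. In particular,

$$\Delta=\sqrt n\,\exp\{(\log n)^\kappa\},\qquad\kappa>0,$$

does so if and only if $\kappa<\log2/\log3$. The negative half of the test applies to all nonexplosive diffusions with smooth coefficients and $\sigma>0$, recurrent or not.

Section 2 sets out the model and Section 3 collects preliminary results. Section 4 defines the estimators, Section 5 states the main results and Section 6 concludes. Proofs are in Appendix A and notation is in Appendix B.

## 2. THE MODEL, ASSUMPTIONS AND EFFECTIVE SAMPLE SIZE

Let

$$dX_t=\mu(X_t)dt+\sigma(X_t)dB_t,\qquad X_0=x_0,\tag{2.1}$$

on an open interval $\mathfrak D$, with $x_0$ nonrandom. We observe $X_\Delta,\dots,X_{n\Delta}$. Throughout, $n\to\infty$, $\Delta=\Delta_n\to\infty$ and $T=n\Delta$. The targets are $\mu(x)$ and $\sigma^2(x)$ at a fixed point $x$. Fix a compact interval $J\subset\mathfrak D$ with $x$ in its interior, and an integer $s\ge2$.

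**Assumption 1:** *The functions $\mu$ and $\sigma$ are continuously differentiable, $\sigma>0$, and the solution does not explode. Moreover, $\sigma\in C^s(J)$ and $\mu\in C^{s-1}(J)$.*

Fix a reference pair $(\mu_0,\sigma_0)$ satisfying Assumption 1, and $0<\eta<\min_J\sigma_0^2$. The *neighborhood* $\mathcal F$ consists of the pairs that satisfy Assumption 1, equal $(\mu_0,\sigma_0)$ outside $J$, and obey

$$\|\sigma^2-\sigma_0^2\|_{C^s(J)}+\|\mu-\mu_0\|_{C^{s-1}(J)}\le\eta.$$

An estimator is *consistent on $\mathcal F$* if it converges in probability to its target under every member. Our lower bounds allow the estimator to know the reference pair. The estimators of Section 4 do not use it.

Let $S$ be the scale function with $S(x)=0$ and $S'(x)=1$, and let $\mathfrak m=2/(\sigma^2S')$ be the speed density. Write $m(dy)=\rho(y)dy$ for the image of $\mathfrak m(v)dv$ under $S$. The process is recurrent exactly when $S(\mathfrak D)=\mathbb R$. In that case define $\ell(t)$, $\ell_\pm(t)$ and $V(t)$ by

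$$\ell\,m[-\ell,\ell]=\ell_+m[0,\ell_+]=\ell_-m[-\ell_-,0]=t,\qquad V(t)=t/\ell(t).\tag{2.2}$$

Both $\ell$ and $V$ are increasing. Hence $\ell(t)\le\ell(at)\le a\ell(t)$ for $a\ge1$, and $\ell\le\min(\ell_+,\ell_-)\le2\ell$. Lemma 1 shows that $\ell(t)$ is the order of the chronological local time $\overline L_X(t,x)$ that governs the rates of Bandi and Phillips.

**Assumption 2:** *The reference process is recurrent, and $\ell(t)\ge t^\alpha$ for some $\alpha>0$ and all large $t$.*

**Assumption 3:** *For the reference process, $\ell_+(t)\asymp\ell_-(t)$ as $t\to\infty$. There is a function $\Lambda$ with $1\le\Lambda(t)\le V(t)$ for large $t$ and $V(t\Lambda(t))/V(t)\to\infty$.*

Every positive recurrent process satisfies Assumption 2. Assumption 3, used only for upper bounds, requires null recurrence with two comparable tails.

Over $\mathcal F$, the functions $S'$ and $\mathfrak m$ vary by bounded factors. Since $\ell_+(t)=\max_{v>x}\min\{S(v),\,t/\int_x^v\mathfrak m\}$, and similarly for $\ell_-$, the same holds for $\ell_\pm$, $\ell$ and $V$. We define the *effective sample size* from the reference pair:

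$$\mathcal N=\mathcal N(n,\Delta)=\frac{\ell(n\Delta)}{\Delta\,\ell(\Delta)^2}.\tag{2.3}$$

It is nonincreasing in $\Delta$, and $1\le\Delta\,\ell(\Delta)\,\mathcal N\le n$.

## 3. LOCAL TIME AND TRANSITION DENSITY PRELIMINARIES

In this section the process is recurrent and $n$ is large. Constants $c,C>0$ are uniform over $\mathcal F$. We write $A\lessapprox B$ when $A\le C(\log T)^jB$ for an absolute constant $j$.

It is convenient to work on a compact state space. Put $R=T^2$, $I=[-R,R]$ and $M=m(I)$. Let $Y$ be the diffusion with generator $\rho^{-1}d^2/dy^2$, reflected at $\pm R$ and started at $y_0=S(x_0)$. Its symmetric transition density with respect to $m$ is $p_t$, and its hitting times are $H_y$. Its local time is normalized by $\int_0^tf(Y_r)dr=\int f(y)L_t^y\,m(dy)$, so that $\overline L_X(t,x)$ corresponds to $\mathfrak m(x)L^0_t$.

Fix a compact interval $U$ containing $S(J)$ and $y_0$, and a time $t_0$ with $U\subset[-\ell(t_0)/2,\ell(t_0)/2]$, both valid for all members of $\mathcal F$.

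**Lemma 1: (The Order of Local Time)** *For all $t>0$, $\sup p_t\le C(1+R/t)$. For $t_0\le t\le2T$, $y\in U$, $z\in I$ and $a>0$:*

*(i) $E_zL_t^y=E_yL^z_t\le C\ell(t)$, $\;p_t(y,y)\le C/V(t)$, and $\int P_v(H_y\le t)\,m(dv)\le CV(t)$;*

*(ii) $P(L_t^0<a\ell(t))\le3a+2|y_0|/\ell(t)$;*

*(iii) $E|L_t^z-L_t^0|\le C\big(|z|+\sqrt{|z|\ell(t)}\big)$.*

*Moreover, $Y$ and $S(X)$ can be coupled to agree on $[0,T]$ with probability at least $1-C/T$.*

Estimates of this kind are classical (cf. Kotani and Watanabe (1982), Loukianova and Loukianov (2008)). By the last assertion we may replace $X$ by $S^{-1}(Y)$. We do so, and identify functions of $v$ with functions of $y=S(v)$.

Gaussian bounds on $p_t$ are unavailable at this level of generality. The next lemma takes their place. Put

$$\epsilon=T^{-10}/M,\qquad q_t=p_t+\epsilon,\qquad\delta=\Delta/\log T,\qquad\overline N=\ell(T)/\Delta.$$

**Lemma 2: (A Harnack Inequality with Logarithmic Loss)** *Let Assumption 2 hold. On $I\times I$, for $t\ge1/T$,*

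$$|\partial_tp_t|\le C(\log T)\,q_t/t.\tag{3.1}$$

*For $y\in U$, $z\in I$ and $t\ge\delta/2$, at the point $(y,z)$,*

$$|\partial_t^2p_t|\lessapprox\frac{q_t}{\Delta^2},\qquad|\partial_yp_t|\lessapprox\frac{q_t}{\ell(\Delta)},\qquad|\partial_t\partial_yp_t|\lessapprox\frac{q_t}{\Delta\,\ell(\Delta)}.\tag{3.2}$$

*Also, $q_{t'}\asymp q_t$ whenever $t\ge\Delta$ and $|t'-t|\le\delta$, and*

$$\sup_z\sum_{i=1}^nq_{i\Delta}(y_0,z)\lessapprox\overline N.\tag{3.3}$$

The proof of (3.1) uses entropy along a diffusion bridge. It is in the spirit of the inequalities between energy and entropic cost in Conforti and Tamanini (2021), but needs no curvature condition.

Next define

$$u_t(v)=P_v(X_t>x),\qquad\Gamma(t)=\int_{y<0}u_t\,dm.$$

The *crossing function* $\Gamma(t)$ is the speed mass that starts below $x$ and is above $x$ at time $t$.

**Lemma 3: (The Crossing Function)** *The function $\Gamma$ is increasing and concave, and*

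$$\Gamma'(t)=\tfrac12\sigma^2(x)\,\mathfrak m(x)\,u_t'(x),\qquad\int_{y<0}|y|\,u_t\,dm\le t.\tag{3.4}$$

*Whenever $\ell_\pm(t)\le R$,*

$$\frac{t}{8\max\ell_\pm(t)}\le\Gamma(t)\le4V(t).\tag{3.5}$$

*For $t_0\le t\le T$, $v\in J$ and all $j\ge1$,*

$$|\Gamma^{(j)}(t)|\le j!\,t^{-j}\,\Gamma(t),\qquad|\partial_t^ju_t(v)|\le C\,j!\,(2/t)^j.\tag{3.6}$$

**Lemma 4: (Sums over a Sparse Sample)** *Let Assumption 2 hold, let $1\le n'<n$, and put $N=L^0_{(n'+1)\Delta}/\Delta$. For bounded measurable $f$,*

$$E\Big|\sum_{i=1}^{n'}f(Y_{i\Delta})-N\!\int\! f\,dm\Big|\lessapprox\overline N^{1/2}\|f\|+\frac1\Delta\int|f(y)|\big(|y|+\sqrt{|y|\ell(T)}\big)\,m(dy),$$

*where $\|\cdot\|$ is the norm of $L^2(m)$.*

## 4. ECONOMETRIC ESTIMATION

When $\Delta$ is large, increments no longer approximate infinitesimal moments. We rely instead on the first identity in (3.4), a form of Fick's law that is exact at every horizon. Put $g(v)=\mathfrak m(v)\{u_t(v)-u_t(x)\}$. At $x$ we have $g'=\mathfrak mu_t'$ and $g''=2\mathfrak m'u_t'+\mathfrak mu_t''$. Thus (3.4) and the backward equation give, at $x$,

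$$\sigma^2=\frac{2\Gamma'(t)}{g'},\qquad\mu=\frac{\mathfrak m\,\partial_tu_t-\frac12\sigma^2g''}{g'}+\sigma^2\frac{\mathfrak m'}{\mathfrak m}.\tag{4.1}$$

Each ingredient has a sample counterpart, up to a common local time factor that cancels.

For derivatives in space, take bounded kernels $\mathbf K_0,\mathbf K_1,\mathbf K_2$ supported in $[-1,1]$ with $\int v^j\mathbf K_\nu(v)dv=\nu!\,\mathbf 1_{\{j=\nu\}}$ for $0\le j\le s$. For derivatives in time we combine several lags, as Stanton (1997) does at $t=0$. Here the order of the difference grows with $T$. Let

$$k=\lceil\log^2T\rceil,\qquad\tau=2k\Delta,\qquad a_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!}\quad(0<|j|\le k),$$

and, for a bandwidth $h$,

$$Z_i=\mathbf 1_{\{X_{i\Delta}>x\}},\qquad W_{\nu,i}=\frac1{h^{\nu+1}}\mathbf K_\nu\Big(\frac{X_{i\Delta}-x}h\Big),\qquad D_i=\frac1\Delta\sum_{0<|j|\le k}a_jZ_{i+2k+j}.$$

With sums over $1\le i\le n'=n-3k$, put

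$$\widehat m_\nu=\sum W_{\nu,i},\qquad\widehat u=\frac{\sum W_{0,i}Z_{i+2k}}{\widehat m_0},\qquad\widehat g_\nu=\sum W_{\nu,i}(Z_{i+2k}-\widehat u),$$

$$\widehat b=\sum(1-Z_i)D_i,\qquad\widehat d=\sum W_{0,i}D_i.$$

The estimators are

$$\widehat\sigma^2(x)=\frac{2\widehat b}{\widehat g_1},\qquad\widehat\mu(x)=\frac{\widehat d-\frac12\widehat\sigma^2(x)\,\widehat g_2}{\widehat g_1}+\widehat\sigma^2(x)\frac{\widehat m_1}{\widehat m_0}.\tag{4.2}$$

Ratios with zero denominator are set to zero. An observation farther than $h$ from $x$ enters only through the side of $x$ on which it lies.

## 5. MAIN RESULTS

### 5.1. *A Lower Bound*

**Theorem 1: (Lower Bound in Terms of Local Time)** *Let Assumptions 1 and 2 hold. There are an absolute constant $c_1$ and a constant $c>0$ such that, with*

$$h_*=\min\Big\{1,\ \big((\log T)^{c_1}\mathcal N\big)^{-1/(2s+3)}\Big\},$$

*all estimators $\widetilde\sigma^2$ and $\widetilde\mu$ satisfy, for all large $n$,*

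$$\sup_{\mathcal F}P\big(|\widetilde\sigma^2-\sigma^2(x)|\ge c\,h_*^{s}\big)\ge\tfrac14,\qquad\sup_{\mathcal F}P\big(|\widetilde\mu-\mu(x)|\ge c\,h_*^{s-1}\big)\ge\tfrac14.$$

*If $(\log T)^{c_1}\mathcal N\le1$ for infinitely many $n$, no estimator of $\sigma^2(x)$ or of $\mu(x)$ is consistent on $\mathcal F$.*

**Remark 1: (Reading the Effective Sample Size)** About $\ell(T)/\Delta$ observations fall near $x$. With balanced power tails, moving one of them by a unit changes the probability that its successor lies above $x$ by about $1/\ell(\Delta)$. Formula (2.3) is the number of visits times the square of this signal. Theorem 1 shows that the rest of the sample, including all transitions that cross $J$ unobserved, improves the rate by at most logarithmic factors.

### 5.2. *Estimation of the Drift and the Diffusion*

**Theorem 2: (Rates of the Crossing Estimators)** *Let Assumptions 1–3 hold. There is an absolute constant $c_2\ge1$ such that, if $h\to0$ and*

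$$\xi:=\frac{(\log T)^{c_2}\Lambda(\tau)}{\sqrt{\mathcal Nh^5}}\to0,$$

*then, uniformly over $\mathcal F$,*

$$\widehat\sigma^2(x)-\sigma^2(x)=O_p(h^s+h\xi),\qquad\widehat\mu(x)-\mu(x)=O_p(h^{s-1}+\xi).$$

**Corollary 1: (Power Tails)** *Let the reference process satisfy Assumption 1 and be recurrent, with $m[0,y]\asymp m[-y,0]\asymp y^{1/\beta-1}$ as $y\to\infty$ for some $0<\beta<1$. Let $\Delta=n^\gamma$ with $\gamma>0$. Then $\mathcal N\asymp n^{\beta-(1+\beta)\gamma}$.*

*(i) If $\gamma<\beta/(1+\beta)$, the minimax rates in probability over $\mathcal F$ are, up to powers of $\log n$,*

$$\mathcal N^{-s/(2s+3)}\ \text{ for }\sigma^2(x),\qquad\mathcal N^{-(s-1)/(2s+3)}\ \text{ for }\mu(x).$$

*(ii) If $\gamma>\beta/(1+\beta)$, no estimator of either quantity is consistent on $\mathcal F$.*

Brownian tails give $\beta=1/2$. Driftless processes on $\mathbb R$ with $\sigma^2(v)\asymp|v|^{2-1/\beta}$ at infinity give every $\beta\in(0,1)$. In case (i), the bandwidth $h=1/\log T$ yields consistency without knowledge of $\beta$.

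**Remark 2: (Repeated Visits Are Not Enough)** With Brownian tails and $1/3<\gamma<1$, the number of observations in $J$ is of order $n^{(1-\gamma)/2}$. By Lemma 4, the ratio $\mathfrak m'/\mathfrak m$ can still be estimated, so the drift could be recovered if $\sigma$ were known. When both functions are unknown, neither can be recovered.

### 5.3. *The Frontier over All Scalar Diffusions*

The critical exponent $\beta/(1+\beta)$ tends to $1/2$ as $\beta\to1$. The next result shows that no diffusion has a larger exponent, and that the best ones go slightly beyond $\sqrt n$.

**Theorem 3: (An Integral Test for the Sampling Interval)** *Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing, let $\Delta_n=\sqrt n\,e^{w(\log n)}$, and put*

$$\mathcal J(w)=\int_1^\infty\frac{w(z)}{z^{1+\mathfrak a}}\,dz,\qquad\mathfrak a=\frac{\log2}{\log3}.$$

*(i) If $\mathcal J(w)=\infty$, then for every reference pair satisfying Assumption 1, no estimator of $\sigma^2(x)$ or of $\mu(x)$ is consistent on $\mathcal F$.*

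*(ii) If $\mathcal J(w)<\infty$, there is a null recurrent reference process on $\mathbb R$, with $\mu_0=0$ and $\sigma_0\in C^\infty$, with the following property. For every $x$ and $J$, both estimators (4.2) with $h=1/\log T$ are consistent, uniformly over $\mathcal F$.*

**Remark 3: (The Exponent)** At $\Delta=\sqrt n$ we have $T=\Delta^3$ and $\mathcal N=V(\Delta)^2/V(\Delta^3)$. For $\mathcal N$ to stay large, tripling $\log t$ must less than double $\log V(t)$. This is the source of $\log2/\log3$. The processes constructed in (ii) have $\sigma_0^2(v)=|v|^{1-o(1)}$ at infinity, on the border between null and positive recurrence.

### 5.4. *Relation to Gobet, Hoffmann and Reiß (2004)*

For reflected diffusions and fixed $\Delta$, these authors obtain the $L^2$ rates $n^{-s/(2s+3)}$ and $n^{-(s-1)/(2s+3)}$. Corollary 1 has the same exponents with $\mathcal N$ in place of $n$. We borrow their device of perturbing the scale function while holding the invariant measure fixed. Their analysis uses a spectral gap and a transition density bounded away from zero. Neither is available uniformly here, and the dependence on $\Delta$ comes instead from Lemma 2.

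### 5.5. *Remarks on the Stationary Case*

Suppose $X$ is stationary with $\beta$-mixing coefficients at most $Ce^{-ct}$. The sample is then within $Cne^{-c\Delta}$ of an independent sample in total variation. The same holds for the process $X_{2t}$, which has the same marginal law and coefficients $(2\mu,2\sigma^2)$. The two cannot be distinguished once $\Delta/\log n\to\infty$.

In the setting of Corollary 1(i), by contrast, (4.2) is consistent for both $X_t$ and $X_{2t}$. Under infill, nonstationarity slows estimation down. Under sparse sampling it can be what makes estimation possible.

## 6. CONCLUSION

For null recurrent diffusions with matching power tails, the infill condition of Bandi and Phillips can be relaxed to a polynomially growing sampling interval. Theorem 3 gives the limit of any such relaxation, over all diffusions and all estimators, among intervals $\sqrt n\,e^{w(\log n)}$ with $w\ge0$ nondecreasing.

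We have not determined the logarithmic factors in Corollary 1, nor the boundary case $\gamma=\beta/(1+\beta)$. Theorem 1 covers positive recurrent processes and unbalanced tails, but we do not claim that it is sharp for them. Theorem 3 is unaffected by these gaps.

## APPENDIX A: PROOFS

Let $\mathcal E(f)=\int_If'^2dy$ and $G_\lambda=\int_0^\infty e^{-\lambda t}p_t\,dt$. We use three standard facts about regular Sturm–Liouville problems with Neumann conditions. First, $p_t(y,z)=\sum_ie^{-\lambda_it}e_i(y)e_i(z)$ with $e_i$ orthonormal in $L^2(m)$. Second, and as a consequence, $p_t(y,y)$ decreases in $t$ and $p_t(y,z)^2\le p_t(y,y)p_t(z,z)$. Third,

$$G_\lambda(y,y)=\sup_f\frac{f(y)^2}{\mathcal E(f)+\lambda\|f\|^2}.$$

In our normalization, Tanaka's formula reads $d(Y-y)^+=\mathbf 1_{\{Y>y\}}dY+dL^y$.

**Proof of Lemma 1:** For an interval $A\subset I$, average the inequality $f(y)^2\le2f(v)^2+2|y-v|\mathcal E(f)$ over $v\in A$. This gives

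$$f(y)^2\le\frac2{m(A)}\int_Af^2dm+2\max_{v\in A}|y-v|\;\mathcal E(f).\tag{A.1}$$

Taking $A=U$ yields $G_{1/t}(y,y)\le C(t+R)$ on $I$. The first assertion follows from

$$t\,p_t(y,y)\le\int_0^tp_r(y,y)dr\le e\,G_{1/t}(y,y).\tag{A.2}$$

(i) Write $\ell=\ell(t)$ and let $y\in U$. Taking $A=[-\ell,\ell]$ gives $G_{1/t}(y,y)\le3\ell$. The test function $(1-|v|/\ell)^+$ gives $G_{1/t}(y,y)\ge\ell/12$. The first two bounds follow from (A.2), symmetry and $E_zL_t^y\le E_yL_t^y$. For the third, integrate $P_v(H_y\le t)\le e\,G_{1/t}(v,y)/G_{1/t}(y,y)$ and use $\int G_{1/t}(v,y)m(dv)=t$.

(ii) Let $\zeta$ be the first time that $|Y|=\ell$ or $L^0=a\ell$. Tanaka's formula gives $E|Y_\zeta|\le|y_0|+2a\ell$ and $EL_\zeta^z\le|y_0|+a\ell$ for every $z$. Hence $P(|Y_\zeta|=\ell)\le2a+|y_0|/\ell$ and $E\zeta\le(a+|y_0|/\ell)t$. On $\{L_t^0<a\ell\}$, either $|Y_\zeta|=\ell$ or $\zeta>t$. Apply Markov's inequality.

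(iii) For $z>0$, apply Tanaka's formula to $Y^+\wedge z$. It shows that $L_t^0-L_t^z$ differs by at most $z$ from a martingale with second moment $2\int_0^zEL_t^v\,dv\le Cz\ell$. The case $z<0$ is symmetric.

Finally, let $H$ be the hitting time of $\pm R$. Then $R\,P(H\le T)\le E|Y_{T\wedge H}|\le|y_0|+2EL_T^0\le CT$, and the two processes can be taken equal until $H$. ∎

**Proof of Lemma 2:** Fix $t\ge1/T$ and $y,z\in I$. For $t/3\le r\le2t/3$, put $f=p_r(y,\cdot)$ and $g=p_{t-r}(\cdot,z)$. Then $\partial_tp_t(y,z)=-\int f'g'$, so

$$2|\partial_tp_t(y,z)|\le\int\frac{f+\epsilon}{g+\epsilon}\,g'^2+\int\frac{g+\epsilon}{f+\epsilon}\,f'^2.\tag{A.3}$$

Let $\Phi(a)=(a+\epsilon)\log(1+a/\epsilon)-a$. Then $\Phi''(a)=1/(a+\epsilon)$ and $0\le\Phi(a)\le a\log(1+a/\epsilon)$. The heat equation and integration by parts give

$$\frac d{dr}\int(f+\epsilon)\Phi(g)\,dm=\int(f+\epsilon)\{(\Phi\circ g)''-\Phi'(g)g''\}=\int\frac{f+\epsilon}{g+\epsilon}\,g'^2.$$

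By Lemma 1, $g\le CT^3$. By Assumption 2, $M$ is at most a power of $T$. Thus $\log(1+g/\epsilon)\le C\log T$, and

$$0\le\int(f+\epsilon)\Phi(g)\,dm\le C\log T\int(f+\epsilon)g\,dm=C(\log T)\,q_t(y,z).$$

So the integral over $r\in[t/3,2t/3]$ of the first term in (A.3) is at most $C(\log T)q_t(y,z)$. The second term is symmetric. This proves (3.1).

Integrating $\partial_t\log q_t$ gives $q_{t'}\asymp q_t$ in the stated range. Hence $\sum_iq_{i\Delta}(y_0,z)\le C\delta^{-1}\int_0^{2T}q_t(y_0,z)dt$, and (3.3) follows from Lemma 1(i).

Now let $t\ge\delta/4$ and $\phi=\partial_y\log q_t(\cdot,z)$. By the heat equation and (3.1),

$$\phi'\le\kappa\rho-\phi^2,\qquad\kappa=C(\log T)/t.$$

Put $d=\ell(\Delta)/2$ and take $y\in U$, so that $m[y-d,y+d]\le V(\Delta)$. Suppose $\phi(y)>1/d+\kappa V(\Delta)$. Then $\Theta(r)=\phi(y-r)-\kappa\,m[y-d,y-r]$ satisfies $\Theta(0)>1/d$ and $\Theta'\ge\phi(y-r)^2\ge\Theta^2$. It therefore explodes before $r=d$, which is impossible. The same argument to the right of $y$ bounds $-\phi(y)$. Thus

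$$|\phi(y)|\le1/d+\kappa V(\Delta)\lessapprox1/\ell(\Delta),$$

which is the middle bound in (3.2).

For $t\ge\delta/2$, the kernels $\partial_t^2p_t$ and $\partial_t\partial_yp_t$ are the compositions of $(\partial_tp)_{t/2}$ and of $\partial_yp_{t/2}$, respectively, with $(\partial_tp)_{t/2}$. The other two bounds follow because

$$\int q_{t/2}(y,v)q_{t/2}(v,z)\,m(dv)=p_t(y,z)+2\epsilon+\epsilon^2M\le3q_t(y,z).\qquad∎$$

**Proof of Lemma 3:** In natural scale, $\Gamma'(t)=\int_{-R}^0\partial_y^2u_t\,dy=\partial_yu_t(0)$. This is the first identity in (3.4). Likewise, the time derivative of $\int_{y<0}|y|u_t\,dm$ is $u_t(0)-u_t(-R)\le1$.

Let $\pi_i=\int_{y>0}e_i\,dm$. Then $\Gamma(t)=\sum\pi_i^2(1-e^{-\lambda_it})$, which is increasing and concave. Since $a/(1+a)\le1-e^{-a}\le2a/(1+a)$, the value $\Gamma(t)$ lies between one and two times

$$\sum\pi_i^2\frac{\lambda_it}{1+\lambda_it}=\min_f\big\{\|\mathbf 1_{\{y>0\}}-f\|^2+t\,\mathcal E(f)\big\}.$$

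The choice $f=(y^+/\ell(t))\wedge1$ bounds this minimum by $2V(t)$. For the lower bound, apply (A.1) at $y=0$: to $1-f$ on $[0,\ell_+]$ if $f(0)\le1/2$, and to $f$ on $[-\ell_-,0]$ otherwise. This proves (3.5).

The first bound in (3.6) follows from $a^je^{-a}/j!\le1-e^{-a}$. By Cauchy–Schwarz in the eigenfunction expansion,

$$|\partial_t^ju_t(y)|^2\le|\Gamma^{(2j)}(t)|\,p_t(y,y)\le(2j)!\,t^{-2j}\,\Gamma(t)\,p_t(y,y).$$

Now use (3.5), Lemma 1(i) and $(2j)!\le4^j(j!)^2$. ∎

**Proof of Lemma 4:** Let $P_t$ be the semigroup of $Y$, and put $\overline Pf=\Delta^{-1}\int_0^\Delta P_tf\,dt$. Since $0\le1-(1-e^{-a})/a\le1-e^{-a}$, the spectral theorem gives $f-\overline Pf=\varphi-P_\Delta\varphi$ for some $\varphi$ with $\|\varphi\|\le\|f\|$. The sum of $(f-\overline Pf)(Y_{i\Delta})$ over $i\le n'$ equals

$$\varphi(Y_\Delta)-\varphi(Y_{(n'+1)\Delta})+\sum_{i\le n'}\{\varphi(Y_{(i+1)\Delta})-P_\Delta\varphi(Y_{i\Delta})\}.$$

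The last sum is a martingale. By (3.3), the whole expression has second moment $\lessapprox\overline N\|f\|^2$.

Next, $\Delta^{-1}\int_0^{(n'+1)\Delta}f(Y_t)dt-\sum_{i\le n'}\overline Pf(Y_{i\Delta})$ is the sum of $\Delta^{-1}\int_0^\Delta f(Y_t)dt$ and a martingale. By Jensen's inequality and Lemma 1(i), its second moment is at most $\Delta^{-1}E\int_0^Tf^2(Y_t)dt\le C\overline N\|f\|^2$.

Finally,

$$\frac1\Delta\int_0^{(n'+1)\Delta}f(Y_t)dt-N\!\int\! f\,dm=\frac1\Delta\int f(y)\big(L^y_{(n'+1)\Delta}-L^0_{(n'+1)\Delta}\big)m(dy),$$

and Lemma 1(iii) applies. ∎

**Proof of Theorem 1:** Work in the natural scale $S$ of the reference pair.

*Step 1: the alternatives.* Take a smooth $\Psi$ with $\Psi(0)=0$. Let it be supported in a symmetric interval that lies in the interior of $S(J)$ and excludes $y_0$ if $y_0\ne0$. For a small constant $a>0$, put

$$\psi(y)=a\,h_*^{s+1}\Psi(y/h_*).$$

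Then $\psi(y_0)=0$ and $\|\psi\|^2\le Ca^2h_*^{2s+3}$.

For $0\le\theta\le1$, keep the speed measure and replace the scale function by $S+\theta\,\psi\circ S$. With $f_\theta=1+\theta\,\psi'\circ S$, the coefficients become

$$\sigma_\theta^2=\frac{\sigma_0^2}{f_\theta},\qquad\mu_\theta=\frac{\mu_0}{f_\theta}-\frac{\sigma_0^2f_\theta'}{2f_\theta^2}.$$

They belong to $\mathcal F$ for small $a$, because $\|f_\theta-1\|_{C^s(J)}\le Ca$. If $\Psi'(0)=1$, then $|\sigma_1^2(x)-\sigma_0^2(x)|\ge c\,a\,h_*^s$. If $\Psi'(0)=0$ and $\Psi''(0)=1$, then $|\mu_1(x)-\mu_0(x)|\ge c\,a\,h_*^{s-1}$. It suffices to show that the sample laws at $\theta=0$ and $\theta=1$ are within $1/2$ in total variation.

*Step 2: the derivative of the transition density.* On $I$, the model $\theta$ has Dirichlet form $\int f'^2/(1+\theta\psi')\,dy$ in $L^2(m)$. These forms are holomorphic in $\theta$ and share the domain $H^1(I)$, on which point evaluations are continuous. The resolvent kernel is therefore holomorphic in $\theta$, and so is the heat kernel, by its contour integral representation (Kato (1976, Chapters VII and IX)). A dot denotes $\partial_\theta$.

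We compute at $\theta=0$. Any other $\theta$ reduces to this case by the change of variable $y\mapsto y+\theta\psi(y)$. That change preserves $U$, $m(U)$, $M$, $y_0$, $\|\psi\|$ and $\ell(t)$ for $t\ge t_0$, so the bounds below are uniform in $\theta$.

The resolvent identity gives

$$\dot G_\lambda(v,z)=\int\psi'(y)\,\partial_yG_\lambda(v,y)\,\partial_yG_\lambda(y,z)\,dy.$$

The distribution $\partial_y^2G_\lambda(v,y)$ equals $\lambda\rho(y)G_\lambda(v,y)$ minus a unit mass at $v$. Integrating by parts, for $v\ne z$,

$$\dot G_\lambda(v,z)=\{\psi(v)\partial_v+\psi(z)\partial_z\}G_\lambda(v,z)-\lambda\int\psi(y)\,\partial_y\{G_\lambda(v,y)G_\lambda(y,z)\}\,m(dy).$$

For $v\ne y$ let $Q_t(v,y)=P_v(Y_t<y)-\mathbf 1_{\{v<y\}}$. Then

$$|Q_t(v,y)|\le P_v(H_y\le t),\qquad\partial_tQ_t(v,y)=\partial_yp_t(v,y),$$

and $\partial_yG_\lambda(v,y)$ is $\lambda$ times the Laplace transform of $Q$. Inverting the transforms gives, for $t>0$,

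$$\dot p_t(v,z)=\{\psi(v)\partial_v+\psi(z)\partial_z\}p_t(v,z)-\int\psi(y)\{F''_{v,y,z}(t)+F''_{z,y,v}(t)\}\,m(dy),\tag{A.4}$$

where $F_{v,y,z}(t)=\int_0^tQ_r(v,y)\,p_{t-r}(y,z)\,dr$. The next step shows that $F$ is twice continuously differentiable near $\Delta$, uniformly in $y$, so (A.4) holds pointwise there.

*Step 3: unobserved passages.* Let $y\in U$. Take a smooth $\chi$ with $\chi=1$ on $[0,\delta/2]$, $\chi=0$ on $[\delta,\infty)$ and $|\chi^{(j)}|\le C\delta^{-j}$ for $j\le2$. Split $Q=\chi Q+(1-\chi)Q$. Place the derivatives on $p$ in the first convolution and on $(1-\chi)Q$ in the second:

$$F''_{v,y,z}(\Delta)=\int_0^\delta\chi(r)Q_r\,(\partial_t^2p)_{\Delta-r}(y,z)\,dr+\int_{\delta/2}^\Delta\partial_r^2\{(1-\chi(r))Q_r\}\,p_{\Delta-r}(y,z)\,dr.$$

By (3.2), and since $q_{\Delta-r}\asymp q_\Delta$ for $r\le\delta$,

$$\Delta\,|F''_{v,y,z}(\Delta)|\lessapprox A+B,$$

where

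$$A=P_v(H_y\le\delta)\,q_\Delta(y,z),\qquad B=\frac1{\ell(\Delta)}\int_0^\Delta q_r(v,y)\,p_{\Delta-r}(y,z)\,dr.$$

We claim that

$$A+B\lessapprox q_\Delta(v,z),\qquad\iint(A+B)\,m(dv)m(dz)\le CV(\Delta).\tag{A.5}$$

The second bound follows from Lemma 1(i) and $\int q_r\,dm\le2$. For the first, Lemma 2 and the strong Markov property give

$$A\le C\,E_v[q_{\Delta-H_y}(y,z);\,H_y\le\delta]\le C\,q_\Delta(v,z).$$

For $B$, write $L=L^y_{\Delta/2}$. The Markov property gives

$$\int_0^{\Delta/2}p_r(v,y)\,p_{\Delta-r}(y,z)\,dr=E_v\big[L\,p_{\Delta/2}(Y_{\Delta/2},z)\big].$$

By Kac's moment formula and Lemma 1(i), $E_vL^j\le j!\,(C\ell(\Delta))^j$. Hence $L/\ell(\Delta)$ has uniformly exponential tails. Split the expectation at $L=C'\ell(\Delta)\log T$. The lower part is at most $C'\ell(\Delta)(\log T)\,p_\Delta(v,z)$. The upper part is at most $\epsilon\,\ell(\Delta)$ for large $C'$, because $\sup p_{\Delta/2}$ and $1/\epsilon$ are at most powers of $T$.

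The integral over $[\Delta/2,\Delta]$ is handled by exchanging $v$ and $z$. The constant in $q_r$ contributes $\epsilon\int_0^\Delta p_r(y,z)dr\le C\epsilon\,\ell(\Delta)$. This proves (A.5).

*Step 4: Fisher information.* Put $\mathcal I(v)=\int\dot p_\Delta(v,z)^2/q_\Delta(v,z)\,m(dz)$. In (A.4), bound the first two terms by (3.2), and the integral by Cauchy–Schwarz in $y$ and (A.5). Since $\ell(\Delta)\le C\Delta$,

$$\int\mathcal I\,dm\lessapprox\|\psi\|^2\Big(\frac1{\ell(\Delta)^2}+\frac{V(\Delta)}{\Delta^2}\Big)\le\frac{C\|\psi\|^2}{\ell(\Delta)^2}.$$

Using also $\psi(y_0)=0$, (3.3) and $\mathcal N\ge c/\Delta^2$,

$$\mathcal I(y_0)\lessapprox\|\psi\|^2\Big(\frac{\overline N}{\ell(\Delta)^2}+\frac1{\Delta^2}\Big)\le C\mathcal N\|\psi\|^2.$$

Consider the chain started at $y_0$ with transition density $q_\Delta/(1+\epsilon M)$. At each step it follows $p_\Delta$, except that with probability at most $\epsilon M$ it restarts from $m/M$. Its law over $n$ steps is therefore within $n\epsilon M\le T^{-9}$ of that of the reflected sample. Because $m$ is invariant, its density at step $i$ is at most $p_{i\Delta}(y_0,\cdot)+i\epsilon$.

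The scores of successive transitions are orthogonal. By (3.3), the Fisher information of this chain is

$$\lessapprox\mathcal I(y_0)+\overline N\int\mathcal I\,dm\lessapprox\mathcal N\|\psi\|^2.$$

Total variation is at most half the integral over $\theta$ of the square root of the information. With the coupling of Lemma 1, the two original sample laws are thus within

$$Ca\,\big\{(\log T)^{c_1}\mathcal Nh_*^{2s+3}\big\}^{1/2}+C/T\le Ca+C/T$$

of each other, for an absolute constant $c_1$. This is at most $1/2$ for small $a$ and large $n$. Le Cam's two-point inequality gives both lower bounds.

If $h_*=1$ infinitely often, the alternative is one fixed member of $\mathcal F$ along that subsequence. No estimator can then be consistent at both it and the reference pair. ∎

**Proof of Theorem 2:** Since $\xi\to0$ and $\mathcal N\le n$ eventually, we have $k/n\to0$. Take $N$ as in Lemma 4. By Lemma 1(ii), $\overline N/N=O_p(1)$. Put $b=\Gamma'(\tau)$, and take $t=\tau$ in the definition of $g$.

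*Step 1: the size of the signal.* Write $\Lambda=\Lambda(\tau)$. Assumption 3 gives $\ell_\pm(\Lambda\tau)\le C\Lambda\ell(\tau)\le C\tau\le R$. By (3.5), $\Gamma\asymp V$ at both $\tau$ and $\Lambda\tau$. Concavity and $V(\Lambda\tau)/V(\tau)\to\infty$ give

$$\frac{\Gamma(\tau)}\tau\ge b\ge\frac{\Gamma(\Lambda\tau)-\Gamma(\tau)}{\Lambda\tau}\ge\frac{V(\tau)}{\Lambda\tau}.$$

Hence

$$\frac c\tau\le b\le C,\qquad\frac1b\le\Lambda\,\ell(\tau)\lessapprox\Lambda\,\ell(\Delta).\tag{A.6}$$

*Step 2: smoothness in space.* The functions $f_j=\partial_t^ju_\tau$ satisfy $\frac12\sigma^2f_j''+\mu f_j'=f_{j+1}$ on $J$. Therefore

$$\|f_j\|_{C^{i+2}(J)}\le C\big(\|f_j\|_{C^0(J)}+\|f_{j+1}\|_{C^i(J)}\big),\qquad0\le i\le s-1.$$

Finitely many iterations and (3.6) give $\|f_1\|_{C^{s+1}(J)}\le C/\tau\le Cb$. Since $u_\tau'(v)=S'(v)\{b+\int_x^v\mathfrak mf_1\}$, we also have $\|u_\tau'\|_{C^s(J)}\le Cb$.

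Now $\mathfrak m\in C^s(J)$ and $u_\tau-u_\tau(x)$ vanishes at $x$. So $g$ differs from its Taylor polynomial of degree $s$ at $x$ by at most $Cb|v-x|^{s+1}$. Also $g'(x)=2b/\sigma^2(x)$ and $|g''(x)|\le Cb$.

*Step 3: differentiation in time.* The $a_j$ are the weights of the central difference formula of order $2k$, and $|a_j|\le1$. The remainder formula for Lagrange interpolation gives

$$\Big|\frac1\Delta\sum_ja_jf(\tau+j\Delta)-f'(\tau)\Big|\le\frac{(k!)^2\Delta^{2k}}{(2k+1)!}\sup_{[k\Delta,3k\Delta]}|f^{(2k+1)}|.$$

Take $f=\Gamma$, or $f(t)=u_t(v)$ with $v\in J$. By (3.6) and Stirling's formula, the right side is at most $CT(2/e)^{2k}=O(T^{-10})$.

*Step 4: stochastic errors.* For $k\le j\le3k$, the variables $f(Y_{i\Delta})\{Z_{i+j}-u_{j\Delta}(Y_{i\Delta})\}$ are orthogonal when their indices $i$ differ by at least $j$. By (3.3), their sum has second moment $\lessapprox\overline N\int f^2u_{j\Delta}\,dm$. We combine this with Lemma 4 applied to $fu_{j\Delta}$.

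First let $f(v)=h^{-\nu-1}\mathbf K_\nu((v-x)/h)$. Then

$$E\Big|\sum W_{\nu,i}Z_{i+j}-N\!\int\! f\,u_{j\Delta}\,dm\Big|\lessapprox\overline N^{1/2}h^{-\nu-1/2},$$

and the same holds with $Z$ and $u$ replaced by $1$.

Next let $f=\mathbf 1_{\{y\le0\}}$. By (3.4) and (3.5), both $\int fu_{j\Delta}\,dm$ and $\int|y|fu_{j\Delta}\,dm$ are $\lessapprox\Delta$. Hence

$$E\Big|\sum(1-Z_i)Z_{i+j}-N\,\Gamma(j\Delta)\Big|\lessapprox(\overline N\Delta)^{1/2}.$$

By (A.6), $(\overline Nh^{2\nu+1})^{-1/2}\lessapprox b\,\Lambda\,(\mathcal Nh^{2\nu+1})^{-1/2}$. Choose $c_2$ to absorb all logarithmic factors. After division by $N$, the stochastic error of each sum with weights $W_{\nu,i}$ is $O_p(b\,h^{2-\nu}\xi)$, and that of $\widehat b$ is $O_p(b\,h^2\xi)$. The errors of Step 3 are smaller, since $\overline N\le CT$.

*Step 5: conclusion.* Put $\varrho=h^{s-1}+\xi$. The moment conditions on the kernels and Steps 2–4 give

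$$\widehat m_0/N=\mathfrak m(x)+O_p(h\varrho),\qquad\widehat m_1/N=\mathfrak m'(x)+O_p(\varrho),\qquad\widehat m_2/N=O_p(1),$$

$$\widehat b/N=b+O_p(bh\varrho),\qquad\widehat d/N=\mathfrak m(x)\,\partial_tu_\tau(x)+O_p(bh\varrho),$$

$$N^{-1}\sum W_{\nu,i}\{Z_{i+2k}-u_\tau(x)\}=g^{(\nu)}(x)+O_p(b\,h^{2-\nu}\varrho),\qquad\nu=0,1,2.$$

Since $g(x)=0$, the case $\nu=0$ gives $\widehat u-u_\tau(x)=O_p(bh^2\varrho)$. Hence $\widehat g_\nu/N=g^{(\nu)}(x)+O_p(b\,h^{2-\nu}\varrho)$ for $\nu=1,2$.

Insert these expansions in (4.2) and compare with (4.1). Because $g'(x)\asymp b$, while $g''(x)$ and $\partial_tu_\tau(x)$ are $O(b)$, the errors are $O_p(h\varrho)$ for $\widehat\sigma^2(x)$ and $O_p(\varrho)$ for $\widehat\mu(x)$. ∎

**Proof of Corollary 1:** Here $\ell\asymp\ell_\pm\asymp t^\beta$ and $V\asymp t^{1-\beta}$. Assumptions 2 and 3 hold with $\Lambda(t)=\log t$, and (2.3) gives the order of $\mathcal N$. Theorem 1 gives (ii) and the lower bounds in (i). For the upper bounds, apply Theorem 2 with $h^{2s+3}=(\log T)^{2c_2}\Lambda(\tau)^2/\mathcal N$, for which $\xi=h^{s-1}$. ∎

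**Proof of Theorem 3(i):** Suppose that some estimator of $\sigma^2(x)$ or of $\mu(x)$ is consistent on $\mathcal F$. We show that $\mathcal J(w)<\infty$.

*Step 1: Assumption 2 must hold.* Let $\phi$ be a smooth diffeomorphism of $\mathfrak D$ that fixes $x$ and $x_0$ and is the identity off a compact subset of the interior of $J$. Under the reference pair, $\phi(X)$ is a diffusion whose coefficients at $x$ are

$$\phi'(x)^2\sigma_0^2(x)\qquad\text{and}\qquad\phi'(x)\mu_0(x)+\tfrac12\phi''(x)\sigma_0^2(x).$$

Choose $\phi$ so that both values differ from the reference values, and so close to the identity in $C^{s+1}$ that the new pair lies in $\mathcal F$. The samples of $X$ and $\phi(X)$ coincide unless some $X_{i\Delta}$ lies in $J$. Consistency therefore forces the probability of this event to tend to one.

For $y\in S(J)$, the facts recalled at the start of this appendix give

$$\sum_{i=1}^np_{i\Delta}(y_0,y)\le\frac1{2\Delta}\int_0^T\{p_t(y_0,y_0)+p_t(y,y)\}\,dt.$$

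The same inequality holds for the symmetric transition density of the unreflected process. If that process is transient, its Green function is locally bounded. The event then has probability $O(1/\Delta)$, a contradiction.

So the process is recurrent, and by Lemma 1 the event has probability at most $C\ell(T)/\Delta+C/T$. Hence $\ell(n\Delta_n)/\Delta_n\ge c$ for all large $n$. Now $\ell(n\Delta)/\Delta$ is nonincreasing in $\Delta$, and $\Delta_n\ge\sqrt n$. Thus $\ell(n^{3/2})\ge c\sqrt n$ for all large $n$, and Assumption 2 holds.

*Step 2: a functional inequality.* By Theorem 1, $(\log T)^{c_1}\mathcal N>1$ for all large $n$. If $\Delta_n\ge n^2$, then $\mathcal N\le\Delta_n^{-1/2}$ and $T\le\Delta_n^{3/2}$, which violates this inequality for large $n$. So eventually $\Delta_n<n^2$, and

$$\mathcal N(n,\Delta_n)\ge(3\log n)^{-c_1}.\tag{A.7}$$

Put $r(z)=\log V(e^z)$, an increasing function. From (2.3),

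$$\log\mathcal N(n,e^z)=\log n-2z+2r(z)-r(z+\log n).\tag{A.8}$$

Let $\omega(z)=\min\{w(z),z^{0.9}\}$. For large $z$, take $n=\lceil e^{2z-2\omega(z)}\rceil$. Then $\log n\ge z$, so $\Delta_n\ge e^{z-\omega(z)+w(z)}\ge e^z$. Hence $\mathcal N(n,e^z)\ge\mathcal N(n,\Delta_n)$. Combining (A.7) and (A.8),

$$r(3z-2\omega(z))\le2r(z)-2\omega(z)+C\log z\qquad\text{for all large }z.\tag{A.9}$$

*Step 3: iteration.* Start from a large $z_0$ and put $z_{j+1}=3z_j-2\omega(z_j)$. Then $z_{j+1}\ge2z_j$, so $\sum z_j^{-0.1}<\infty$ and consequently $z_j\asymp3^j$. By (A.9),

$$2^{-j}\omega(z_j)\le2^{-j}r(z_j)-2^{-j-1}r(z_{j+1})+C2^{-j}\log z_j.$$

Since $r(z_j)\ge r(z_0)$, summation gives $\sum2^{-j}\omega(z_j)<\infty$. As $\omega$ is nondecreasing and $3^{\mathfrak a}=2$,

$$\int_{z_0}^\infty\frac{\omega(z)}{z^{1+\mathfrak a}}dz\le\frac1{\mathfrak a}\sum_{j\ge1}\omega(z_j)\,z_{j-1}^{-\mathfrak a}\le C\sum_{j\ge1}2^{-j}\omega(z_j)<\infty.$$

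By monotonicity this implies $\omega(z)=o(z^{\mathfrak a})$. Because $\mathfrak a<0.9$, we have $\omega=w$ eventually. Thus $\mathcal J(w)<\infty$. ∎

**Proof of Theorem 3(ii):** Let $\varphi$ be a smooth probability density supported in $[1,2]$. For $z\ge1$ define

$$\Omega(z)=z^{0.6}+2\int w(2zv)\varphi(v)\,dv,\qquad r(z)=\sum_{j\ge0}2^{-j-1}\Omega(3^jz).$$

The function $\Omega$ is smooth, and

$$\Omega(z)\ge z^{0.6}+2w(2z),\qquad\Omega'(z)\ge0.6\,z^{-0.4},\qquad|\Omega^{(i)}(z)|\le C_iz^{-i}\{z^{0.6}+w(4z)\}.$$

Now $3^{0.6}<2$, and monotonicity gives $\sum_j2^{-j}w(4\cdot3^jz)\le Cz^{\mathfrak a}\mathcal J(w)$. Hence the series for $r$ and all its termwise derivatives converge locally uniformly. We obtain

$$2r(z)-r(3z)=\Omega(z),\qquad\tfrac12z^{0.6}\le r(z)\le Cz^{\mathfrak a},\qquad0.3\,z^{-0.4}\le r'(z)\le Cz^{\mathfrak a-1}.$$

For large $z$, both $y(z)=e^{z-r(z)}$ and $e^{r(z)}$ have positive derivatives and tend to infinity. So there is a smooth, even, positive $\rho$ on $\mathbb R$ with

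$$\int_{-y(z)}^{y(z)}\rho=e^{r(z)}\qquad\text{for all large }z.$$

Put $\mu_0=0$ and $\sigma_0^2=2/\rho$. This diffusion is in natural scale on $\mathbb R$ and has infinite speed measure, so it is nonexplosive and null recurrent. At $x=0$ we have $V(e^z)=e^{r(z)}$ for large $z$, and $\ell_+=\ell_-$. Moving $x$ changes these functions by bounded factors.

Assumption 2 holds because $r(z)=o(z)$. Assumption 3 holds with $\Lambda(t)=\exp\sqrt{\log t}$, because $r(z)/\sqrt z\to\infty$ and $r(z+\sqrt z)-r(z)\ge cz^{0.1}$.

Finally, let $z=\log\Delta_n$, so that $\log n=2z-2w(\log n)\le2z$. By (A.8),

$$\log\mathcal N\ge2r(z)-r(3z)-2w(2z)-C\ge z^{0.6}-C.$$

With $h=1/\log T$ and $\log T\le3z$, this gives $\log\xi\le C\log z+C\sqrt z-\frac12z^{0.6}\to-\infty$. Theorem 2 completes the proof. ∎

## APPENDIX B: NOTATION

| Symbol | Meaning |
|---|---|
| $S$, $\mathfrak m$ | scale function and speed density |
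| $m$, $\rho$ | speed measure and its density in natural scale |
| $\ell(t)$, $V(t)$ | order of the local time, and $t/\ell(t)$ |
| $\overline N$, $\mathcal N$ | $\ell(T)/\Delta$, and the effective sample size (2.3) |
| $\mathcal F$ | neighborhood of the reference pair |
| $p_t$, $q_t$ | transition density of the reflected process, and $p_t+\epsilon$ |
| $\Gamma$ | crossing function |
| $\asymp$ | equal up to constant factors |
| $\lessapprox$ | bounded up to a constant and a fixed power of $\log T$ |
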